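\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\zo}{\{0,1\}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\renewcommand{\H}{\mathsf H}
\newcommand{\D}{\mathsf D}
\newcommand{\ind}{\mathsf{Ind}}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\calib}{\mathsf{cal}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Cost of Unified Equivalences between\\ Hardness and Pseudoentropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

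\begin{document}
\maketitle

\begin{abstract}
Hu and Vadhan (2025) showed that one simulator can witness the equivalence between hardness and pseudoentropy for a whole family of entropy notions. We study how large this simulator must be in the nonuniform model, for $L$ labels and distinguishing advantage $\eps$.

For the family of \emph{all} entropies with bounded subgradients, their results place the exponential part of the size between $2^{\Omega(L)}$ and $O(1/\eps)^{L+1}$. We show that the right exponent of $1/\eps$ is $L/2+O(1)$. Suppose the distinguishers have size $T$ and the input has min-entropy at least a large constant times $L\log(1/\eps)+\log T$. Then there is an indistinguishable and \emph{exactly} calibrated simulator with $O(1/\eps)^{(L-1)/2}$ values. Its partition has circuits of that size, up to a $\polylog(1/\eps)$ factor and an additive polynomial. For arbitrary input distributions we obtain the exponent $(L+3)/2$. Conversely, for every $L\ge2$ and all small $\eps$, one entropy and one trivial distinguisher force $\Omega(1/\eps)^{(L-1)/2}$ values and nearly as many gates. Multicalibration, in contrast, needs $\Omega(1/(\eps\sqrt L))^{L-1}$ values, which is quadratically more for each fixed $L$.

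For entropies whose subgradients have circuits of size $T_\Phi$, we prove unconditionally that the Hu--Vadhan bound $O(T_\Phi\log L/\eps^2)$ is optimal up to a constant factor, provided that $\eps$ is small, $L\ge\eps^{-10}$ and $\poly(L)\le T_\Phi\le 2^{L^{1/3}}$.
\end{abstract}

\section{Introduction}

\subsection{Background on Universal Simulators}

Let $(X,Y)$ be distributed on $\zo^n\times[L]$. A pseudoentropy characterization compares two quantities. One is the error that small circuits must make in approximating the distribution of $Y$ given $X$. The other is the conditional entropy that can be gained by replacing $Y$ with a variable $Z$ such that $(X,Z)$ is indistinguishable from $(X,Y)$. Vadhan and Zheng~\cite{VZ12} proved that the two agree for Shannon entropy, and Zheng~\cite{Zhe14} extended this to a large class of entropies and their Bregman divergences.

Casacuberta, Dwork, and Vadhan~\cite{CDV24} found that multicalibration~\cite{HKRR18} supplies one $Z$ that serves different entropies at once. We call such a $Z$ a \emph{universal simulator}. Hu and Vadhan gave the following bounds on its size.

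\begin{theorem}[\cite{HV25}, Theorems 2.5, 8.3 and 2.8, informally stated]
\label{thm:hv}
Consider distinguishers of size $T$ and advantage $\eps$, and entropies with bounded subgradients.
\begin{enumerate}
\item The entropies whose subgradients have circuits of size $T_\Phi$ have a universal simulator of size $O((T+T_\Phi)\log L/\eps^2)+L\cdot\poly(1/\eps,\log L)$.
\item There is a multicalibrated partition with $O(1/\eps)^{L-1}$ pieces and size $O(1/\eps)^{L+1}+\poly(T,L,1/\eps)$. It yields a universal simulator for all entropies.
\item For $L=n$ and $\eps=0.05$, some entropy requires a simulator of size $2^{\Omega(L)}$.
\end{enumerate}
\end{theorem}

The last two items suggest that handling all entropies is as expensive as multicalibration. They are far apart, however, when $\eps$ is small, as it is in cryptographic applications. The first item comes with no matching lower bound.

\subsection{Our Contributions}

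We show that the second item can be improved quadratically as a route to universal simulation, and essentially no further. We also show that the first item cannot be improved in general. All our results are nonuniform. The lower bounds are unconditional and apply to arbitrary circuits.

\begin{itemize}
\item \textbf{A simulator with half the exponent} (Theorem~\ref{thm:upper} and Corollary~\ref{cor:all}). If $X$ has min-entropy at least a large constant times $L\log(1/\eps)+\log T$, then $O(1/\eps)^{(L-1)/2}$ pieces suffice for all entropies at once. The circuit size is the same, up to a $\polylog(1/\eps)$ factor and an additive polynomial. For arbitrary $X$ the exponent is $(L+3)/2$.

\item \textbf{A lower bound with exponent $(L-1)/2$} (Theorem~\ref{thm:lower}). For every $L\ge2$ and small $\eps$, one entropy forces $\Omega(1/\eps)^{(L-1)/2}$ values, and as many gates up to a factor $\log(1/\eps)$. The example has high min-entropy. The size bound holds even if hardness and pseudoentropy may have different witnesses.

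\item \textbf{Multicalibration cannot achieve this} (Theorem~\ref{thm:mc}). When $\eps\sqrt L$ is small, it needs $\Omega(1/(\eps\sqrt L))^{L-1}$ pieces. The number of pieces in Theorem~\ref{thm:hv} is therefore optimal for each fixed $L$.

\item \textbf{The bound for efficient entropies is optimal} (Theorem~\ref{thm:efficient}). For small $\eps$, $L\ge\eps^{-10}$ and $\poly(L)\le T_\Phi\le2^{L^{1/3}}$, size $\Omega(T_\Phi\log L/\eps^2)$ is necessary. This holds even against a single distinguisher with constant advantage.
\end{itemize}

The constants hidden in the bases above are absolute, so the bounds remain meaningful as $L$ grows.

The closest earlier results concern sample complexity. Lu, Noarov, and Roth~\cite{LNR26} study \emph{calibrated multiaccuracy}~\cite{GHKRW23} for binary labels. The scale $\sqrt\eps$ already appears in their work: they prove an $\Omega(\eps^{-5/2})$ sample bound by hiding $\Theta(\eps^{-1/2})$ bits behind the identity test. For fixed $L$, Rivkin, Okoroafor, and Kim~\cite{ROK26} prove that proper calibration together with the identity test needs $\Omega_L(\eps^{-(L+2)/2})$ samples. They also give an omniprediction algorithm with exponent $\max\{L-1,(L+2)/2\}$, improving on~\cite{HTY26}. Theorem~\ref{thm:lower} is a memorization argument of the same kind as those in~\cite{HV25,LNR26,ROK26}. Our measures of cost are different: we count the gates and the values of a deterministic simulator, and we track the dependence on $L$.

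Lower bounds of order $1/\eps^2$ on simulation overhead are known for black-box leakage simulation~\cite{CCL18} and for the size loss in the Hardcore Lemma~\cite{BHKT24}. In Theorem~\ref{thm:efficient} the overhead comes from the entropies alone, and it includes the factor $\log L$.

\subsection{Square-Root Regularity Lemma}

Our upper bound follows from a statement in the style of the Regularity and Leakage Simulation Lemmas~\cite{TTV09,JP14}, which makes no mention of entropy.

\begin{theorem}[Square-Root Regularity Lemma, informally stated]
Let $X$ have min-entropy as above. There is a partition $P$ of $\zo^n$ into $N=O(1/\eps)^{(L-1)/2}$ pieces, of circuit size $N\cdot\polylog(1/\eps)+\poly(n,T,L,1/\eps)$, with the following property. If $Z$ given $X=x$ is distributed as $Y$ given $P(X)=P(x)$, then circuits of size $T$ cannot tell $(X,Z)$ from $(X,Y)$ with advantage more than $\eps$.
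\end{theorem}

For a Boolean label this gives $O(1/\sqrt\eps)$ pieces. In general, $N$ is the size of a $\sqrt\eps$-net of the simplex, whereas the construction in~\cite{HV25} rounds to an $\eps$-net.

\section{Technical Overview}

\subsection{Notation}

We use the functional notation of~\cite{HV25}. Let $\Delta_L$ be the probability simplex on $[L]$, where $L\ge2$. The pair $(X,Y)$ is given by a distribution $\mu$ on $\zo^n$ and a function $g^*:\zo^n\to\Delta_L$. For functions $g,h:\zo^n\to\R^L$, write $\ip{g,h}=\E_{x\sim\mu}\ip{g(x),h(x)}$.

Circuits have fan-in two and represent numbers in binary. Their size includes their input and output wires. Let $\Time(T)$ be the set of functions $\zo^n\to\Delta_L$ of size at most $T$. Let $\ind(g^*;T,\eps)$ be the set of all $s:\zo^n\to\Delta_L$ such that $|\ip{s-g^*,f}|\le\eps$ for every $f:\zo^n\to[-1,1]^L$ of size at most $T$.

A convex function $\varphi:\Delta_L\to\R$, with a fixed choice of subgradients $\nabla\varphi$, defines an entropy and a Bregman divergence:
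\begin{align*}
\H_\varphi(g)&=-\E_{x\sim\mu}[\varphi(g(x))],\\
\D_\varphi(u\|v)&=\varphi(u)-\varphi(v)-\ip{u-v,\nabla\varphi(v)},\qquad
\D_\varphi(g^*\|g)=\E_{x\sim\mu}[\D_\varphi(g^*(x)\|g(x))].
\end{align*}
We call $\varphi$ \emph{bounded} if $\nabla\varphi(v)\in[-1,1]^L$ for all $v$. The main identity of~\cite{HV25} is
\begin{equation}
\label{eq:identity}
\H_\varphi(s)-\H_\varphi(g^*)-\D_\varphi(g^*\|s)=\ip{g^*-s,\nabla\varphi\circ s}.
\end{equation}
A universal simulator for a family $\Phi$ is an indistinguishable $s$ for which this quantity is at least $-\eps$ for all $\varphi\in\Phi$. Since divergences are nonnegative, such an $s$ satisfies
\begin{equation}
\label{eq:weak}
\H_\varphi(s)\ge\H_\varphi(g^*)-\eps .
\end{equation}

For a partition $P:\zo^n\to[K]$, define
\[
s_P(x)=\E_{x'\sim\mu}[g^*(x')\mid P(x')=P(x)],
\]
with an arbitrary constant value on each piece of measure zero. This function is exactly calibrated, so for $s=s_P$ the right side of~\eqref{eq:identity} is zero for every $\varphi$.

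\subsection{Formal Statement of Results}

In each theorem, $C$ is a sufficiently large absolute constant and $c>0$ is a sufficiently small one.

\subsubsection{All Entropy Notions}

\begin{theorem}[Square-Root Regularity Lemma]
\label{thm:upper}
Let $T\ge n+L$ and $\eps\in(0,1/2)$, and set
\[
N=(C/\eps)^{(L-1)/2},\qquad \beta=\frac{\eps^2}{C(N+T\log T)} .
\]
Given any $\mu$ and $g^*$, let $B\le1/\beta$ be the number of inputs $x$ with $\mu(x)>\beta$. There is a partition $P$ with $K\le N+B$ pieces such that $s_P\in\ind(g^*;T,\eps)$ and $P$ has circuit size
\[
T_P\le N\cdot\polylog(1/\eps)+O(B(n+\log N))+T\cdot\poly(n,L,1/\eps,\log T).
\]
\end{theorem}

If $\mu$ has min-entropy at least $\log(1/\beta)=O(L\log(1/\eps)+\log T)$, then $B=0$. For every $\mu$, the bound $B\le1/\beta$ gives
\[
T_P\le n\cdot O(1/\eps)^{(L+3)/2}\cdot\polylog(1/\eps)+T\cdot\poly(n,L,1/\eps,\log T).
\]
The polynomial multiplying $T$ is larger than the one in~\cite{HV25}. Our gain is in the exponential term.

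\begin{corollary}
\label{cor:all}
In the setting of Theorem~\ref{thm:upper}, let $\xi\in(0,\eps]$. There exist $T'=T_P+O(K(L\log(L/\xi)+\log K))$ and $s\in\ind(g^*;T,2\eps)\cap\Time(T')$ such that, for every bounded $\varphi$,
\[
|\H_\varphi(s)-\H_\varphi(g^*)-\D_\varphi(g^*\|s)|\le\xi
\qquad\text{and}\qquad
\H_\varphi(s)\ge\sup_{s'\in\ind(g^*;T',\eps)}\H_\varphi(s')-3\eps .
\]
\end{corollary}

Neither inequality assumes anything about the complexity of $\varphi$. The next theorem shows that the exponent $(L-1)/2$ is best possible.

\begin{theorem}
\label{thm:lower}
Let $L\ge2$, $\eps\le c$ and $n\ge CL\log(1/\eps)$, and put $M_1=(c/\eps)^{(L-1)/2}$. There exist $\mu$ of min-entropy at least $n/2$, a function $g^*$, a distinguisher $f$ of size $O(n)$, and a bounded $\varphi$ such that:
\begin{enumerate}
\item Every $s$ with $|\ip{s-g^*,f}|\le\eps$ has $\H_\varphi(s)-\H_\varphi(g^*)\le\eps$.
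\item Every $g$ with $\D_\varphi(g^*\|g)\le10\eps$ has size at least $M_1/\log(1/\eps)$.
\item Every $s$ that satisfies $|\ip{s-g^*,f}|\le\eps$ and~\eqref{eq:weak} takes at least $M_1$ values and has size at least $M_1/\log(1/\eps)$.
\end{enumerate}
\end{theorem}

By the first two items, $g^*$ is hard to approximate at this size although its pseudoentropy gap is small. By Jensen's inequality, every $s_P$ satisfies~\eqref{eq:weak}. The third item therefore shows that the optimal number of pieces in Theorem~\ref{thm:upper} is $\Theta(1/\eps)^{(L-1)/2}$ when $B=0$.

\subsubsection{Multicalibration}

As in~\cite[Theorem 8.1]{HV25}, we say that $s$ is \emph{$(T,\eps)$-multicalibrated} if every distinguisher $f$ of size at most $T$ satisfies
\begin{equation}
\label{eq:mc}
\sum_{v}\big|\E_{x\sim\mu}[\ip{s(x)-g^*(x),f(x)}\cdot\I[s(x)=v]]\big|\le\eps .
\end{equation}

\begin{theorem}
\label{thm:mc}
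Let $L\ge2$, $\eps\le c/\sqrt L$ and $n\ge CL\log(1/\eps)$, and put $M_2=(c/(\eps\sqrt L))^{L-1}$. There exist $\mu$ of min-entropy at least $n/2$, a function $g^*$, and $T=\poly(n)$ such that every $(T,\eps)$-multicalibrated $s$ takes at least $M_2$ values and has size at least $M_2/\log(1/\eps)$.
\end{theorem}

The same bound $M_2$ applies to the number of pieces of a multicalibrated partition $P$. Indeed, merging pieces on which $s_P$ agrees can only decrease the sum of absolute values.

\subsubsection{Efficient Entropy Notions}

\begin{theorem}
\label{thm:efficient}
Let $\eps\le c$, $L\ge\eps^{-10}$ and $L^C\le T_\Phi\le2^{L^{1/3}}$. For some $n=\Theta(\log T_\Phi)$ and uniform $\mu$, there exist $g^*$, a distinguisher $f$ of size at most $L^C$, and a family $\Phi$ of bounded convex functions such that:
\begin{enumerate}
\item Each $\nabla\varphi$ with $\varphi\in\Phi$ has a circuit of size $T_\Phi$, on inputs and outputs with $L$ bits of precision per coordinate.
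\item Every $s$ that satisfies $|\ip{s-g^*,f}|\le c$, and satisfies~\eqref{eq:weak} for all $\varphi\in\Phi$, has size at least $c\,T_\Phi\log L/\eps^2$.
\end{enumerate}
\end{theorem}

Two gaps remain. For inputs of low min-entropy, we only place the exponent between $(L-1)/2$ and $(L+3)/2$. We also do not know whether the factor $\sqrt L$ in Theorem~\ref{thm:mc} can be removed.

\subsection{Proof Idea: Rounding Errors of Second Order}

Suppose that $L=2$ and that the probability of the first label is uniform in $[0,1]$. Round it at random, without bias, to an adjacent multiple of $h$. By symmetry, every interior grid point is exactly calibrated. The two endpoints have mass $O(h)$ and error $O(h)$. Correcting them introduces total bias $O(h^2)$, so $h\approx\sqrt\eps$ is enough.

A general distribution has no such symmetry. Instead, we let the piece of an input depend on the distinguisher as well. Let $g$ be the true distribution at an input, and let $u$ be the value of the distinguisher there. Send the input to the grid point $w=g-u+e$, where $e$ is the rounding error. Whichever prediction $v$ is later attached to $w$, we have
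\begin{equation}
\label{eq:idea}
\ip{v-g,u}=\ip{v-g,v-w}-\|v-g\|_2^2+\ip{v-g,e}\le\ip{v-g,v-w}+\|e\|_2^2/4 .
\end{equation}
The vector $v-w$ is constant on the piece. If $v$ is the mean of $g$ on the piece, the first term on the right averages to zero. Only the \emph{square} of the rounding error remains.

Three further steps turn this into a proof. The minimax theorem removes the need to know $g$. A fixed point makes the predictions equal to the means, and at the same time makes $u$ the best mixture of distinguishers. Finally, sampling and hashing give a small deterministic circuit.

Indexing by a combination of a point and a dual vector is Minty's parametrization~\cite{Min62}. A similar device gives the exponent $(d-1)/2$ in Dudley's approximation of $d$-dimensional convex bodies by polytopes~\cite{Dud74}. Minimax and fixed-point arguments have a long history in calibration; see Foster and Hart~\cite{FH21}.

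\section{Preliminaries}
\label{sec:prelim}

\subsection{Limited Independence}

Random polynomials over a binary field give $t$-wise independent functions $\zo^n\to\zo^b$ of size $t\cdot\poly(n,b)$.

Let $t$ be even. Let $S$ be a sum of $t$-wise independent centered variables lying in intervals of lengths $2a_j$, where $\sum_ja_j^2\le\beta$. The $t$-th moment of $S$ is the same as under full independence. Integrating Hoeffding's bound gives $\E S^t\le2(t\beta)^{t/2}$, and hence
\begin{equation}
\label{eq:twise}
\Pr[|S|>\delta]\le2(t\beta/\delta^2)^{t/2}.
\end{equation}

For $4$-wise independent uniform signs $\sigma_j$, we have $\E\ip{\sigma,a}^2=\|a\|_2^2$ and $\E\ip{\sigma,a}^4\le3\|a\|_2^4$. H\"older's inequality then gives
\begin{equation}
\label{eq:khintchine}
\E|\ip{\sigma,a}|\ge\|a\|_2/\sqrt3 .
\end{equation}
For fully independent signs, the Paley--Zygmund inequality and symmetry give
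\begin{equation}
\label{eq:pz}
\Pr[\ip{\sigma,a}\ge\|a\|_2/2]\ge3/32>1/11 .
\end{equation}

\subsection{Circuits}

We use three standard results.
\begin{itemize}
\item Every function $\zo^n\to\zo$ has size $O(2^n/n)$~\cite{Lup58}.
\item For some constant $\rho>0$, there are codes $\mathsf{Enc}:\zo^n\to\{\pm1\}^J$ with $J=O(n)$ that can be encoded, and decoded from $\rho J$ errors, in size $\poly(n)$~\cite{Spi96}.
\item Let $\Psi:\R^L\to\R$ be concave and $\Lambda$-Lipschitz, with $|\Psi|\le\Lambda$ on $\Delta_L$. The ellipsoid method maximizes $\Psi$ over $\Delta_L$ up to additive error $\zeta$ in time $\poly(L,\log(\Lambda/\zeta))$, given an oracle that evaluates $\Psi$ to any requested number of bits~\cite[Theorem 4.3.13]{GLS88}.
\end{itemize}

All our size lower bounds end with the following counting argument.

\begin{lemma}
\label{lm:count}
Let $M$ be sufficiently large and let $\eta$ be uniform in $\{\pm1\}^M$. Suppose that each circuit $s$ has $M$ scores in $[0,1]$, where the $j$-th score depends only on $s$ and $\eta_j$ and has mean at most $1/2$. Then for some $\eta$, every circuit with average score at least $3/4$ has size $\Omega(M/\log M)$.
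\end{lemma}
\begin{proof}
By Hoeffding's inequality, a fixed circuit has average score at least $3/4$ with probability at most $e^{-M/8}$. There are $2^{O(S\log S)}$ circuits of size at most $S$. Take a union bound.
\end{proof}

\section{Square-Root Regularity Lemma}

This section proves Theorem~\ref{thm:upper}. Let $\delta$ be the largest power of two that is at most $\eps/15$.

\subsection{The Pieces}

Inequality~\eqref{eq:idea} uses the Euclidean norm, which would cost a factor $L^{\Theta(L)}$ in the number of pieces. We avoid this by weighting the coordinates. Division of vectors below is coordinatewise.

Let $m=\lceil\delta^{-1/2}\rceil$. Let $I$ be the set of pairs $i=(q,w)$ of vectors in $\R^L$ such that
\begin{itemize}
\item each $q_y$ is a positive multiple of $1/L$, and $\sum_yq_y\le2$;
\item each $w_y$ is a multiple of $1/m$ in $[-3,3]$, and $w_L=0$.
\end{itemize}
Then
\[
|I|=\binom{2L}{L}(6m+1)^{L-1}=O(1/\eps)^{(L-1)/2}.
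\]
For large $C$, the product of $|I|$ with any of the fixed polynomials in $L$ below is at most $N$. For $i=(q,w)$, define $r_i(v)=v/q-w$.

\begin{lemma}
\label{lm:cover}
For all $g\in\Delta_L$ and $u\in[-1,1]^L$, there is $i\in I$ such that
\[
\ip{v-g,\,u-r_i(v)}\le\delta/2\quad\text{for every $v\in\Delta_L$.}
\]
\end{lemma}
\begin{proof}
Take $q_y=(\lfloor Lg_y\rfloor+1)/L$. Then $\sum_yq_y\le2$, and $a:=g/q-u$ lies in $[-1,2]^L$. Round $a-a_L\one$ to an allowed vector $w=a-a_L\one+e$ with $\|e\|_\infty\le\sqrt\delta$.

Put $d=v-g$, so that $\ip{d,\one}=0$. We have $u-r_i(v)=-d/q-a_L\one+e$. Therefore
\[
\ip{d,u-r_i(v)}=\sum_y\Big(d_ye_y-\frac{d_y^2}{q_y}\Big)\le\sum_y\frac{q_ye_y^2}4\le\frac\delta2 .\qedhere
\]
\end{proof}

\subsection{Choosing a Piece without Knowing the Target}

A \emph{table} $V=(v_i)_{i\in I}\in(\Delta_L)^I$ attaches a prediction to each piece. For a table $V$ and a vector $u\in[-1,1]^L$, let $A(V,u)\in\R^{I\times L}$ be the matrix with entries $\ip{v_i-\mathbf e_y,\,u-r_i(v_i)}$, where $\mathbf e_y$ is the $y$-th basis vector. Its entries are $O(L)$ in absolute value, and
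\[
(A(V,u)g)_i=\ip{v_i-g,\,u-r_i(v_i)}\quad\text{for }g\in\Delta_L.
\]
Let $\gamma=\delta/(2\lceil\ln|I|\rceil)$. For any matrix $A\in\R^{I\times L}$, let $p(A)$ be the distribution on $I$ that minimizes the strictly convex function
\[
F_A(p)=\max_{g\in\Delta_L}p^\top Ag+\gamma\sum_ip_i\ln p_i .
\]

\begin{lemma}
\label{lm:rule}
The map $A\mapsto p(A)$ has the following properties.
\begin{enumerate}
\item If $A=A(V,u)$, then $p(A)^\top Ag\le\delta$ for every $g\in\Delta_L$.
\item If $A$ and $A'$ differ by at most $\zeta$ in each entry, then $\|p(A)-p(A')\|_1\le\sqrt{2\zeta/\gamma}$.
\item Suppose that the entries of $A$ have magnitude $O(L)$ and $O(\log(L/\eps))$ bits. A circuit of size $|I|\cdot\poly(L,\log(1/\eps))$ computes from $A$ a distribution within $\ell_1$ distance $2\delta$ of $p(A)$. Its probabilities are multiples of $2^{-b}$, where $b=O(\log(|I|/\eps))$.
\end{enumerate}
\end{lemma}
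\begin{proof}
By Lemma~\ref{lm:cover} and the minimax theorem,
\[
\min_p\max_gp^\top Ag=\max_g\min_i(Ag)_i\le\delta/2 .
\]
The second term of $F_A$ lies in $[-\delta/2,0]$. This proves the first item.

By Pinsker's inequality, $F_A$ is $\gamma$-strongly convex with respect to $\ell_1$. Write $p=p(A)$ and $p'=p(A')$. Then
\[
\gamma\|p-p'\|_1^2\le\big(F_A(p')-F_A(p)\big)+\big(F_{A'}(p)-F_{A'}(p')\big)\le2\zeta ,
\]
which proves the second item.

For the third item we solve the dual problem, which has only $L$ variables. Define
\[
\Psi(g)=-\gamma\ln\sum_ie^{-(Ag)_i/\gamma},
\]
and let $p^g$ be the distribution with $p^g_i\propto e^{-(Ag)_i/\gamma}$. For all $p$ and $g$,
\[
p^\top Ag+\gamma\sum_ip_i\ln p_i=\Psi(g)+\gamma\,\mathsf{KL}(p\|p^g).
\]
Hence $\Psi$ is concave and $O(L)$-Lipschitz in $\ell_1$, and the minimax theorem gives $\max_{g\in\Delta_L}\Psi(g)=F_A(p(A))$. Substituting $p=p(A)$ shows that, for $g\in\Delta_L$,
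\[
\gamma\,\mathsf{KL}(p(A)\|p^g)\le\max_{\Delta_L}\Psi-\Psi(g).
\]
If the right side is at most $\gamma\delta^2/2$, Pinsker's inequality gives $\|p(A)-p^g\|_1\le\delta$.

The ellipsoid method finds such a $g$ with $\poly(L,\log(1/\eps))$ steps and evaluations of $\Psi$. Each evaluation takes $|I|\cdot\poly(L,\log(1/\eps))$ gates: compute the numbers $(Ag)_i$, subtract their minimum, exponentiate each separately, add, and take the logarithm. At the same cost we compute $p^g$ and round it to a distribution of the required form, with $\ell_1$ error at most $\delta$.
\end{proof}

\subsection{The Fixed Point}

Call $x$ \emph{light} if $\mu(x)\le\beta$. Write $\E'[\,\cdot\,]$ for $\sum_{x\text{ light}}\mu(x)[\,\cdot\,]$. Let $\cF$ consist of the distinguishers of size at most $T$ and their negations, so that $\log|\cF|=O(T\log T)$.

A \emph{rule} $p$ assigns to each light $x$ a distribution $p(x)$ on $I$. Given a table $V$, we measure a rule by its accuracy and calibration errors:
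\begin{align*}
\acc(p)&=\max_{f\in\cF}\ \E'\Big[\sum_ip_i(x)\ip{v_i-g^*(x),f(x)}\Big],\\
\calib(p)&=\sum_i\big\|\E'[p_i(x)(v_i-g^*(x))]\big\|_1 .
\end{align*}
Replacing $p$ by $p'$ changes each of these by at most $2\,\E'\|p(x)-p'(x)\|_1$.

\begin{lemma}
\label{lm:fixed}
There are a table $V$ and a function $\bar f\in\mathrm{conv}(\cF)$ such that the rule $p(x)=p(A(V,\bar f(x)))$ has $\calib(p)=0$ and $\acc(p)\le\delta$.
\end{lemma}
\begin{proof}
The set $(\Delta_L)^I\times\mathrm{conv}(\cF)$ is compact, convex and finite-dimensional. For a point $(V,\bar f)$ in this set, let $p$ be the rule in the statement. It depends continuously on $(V,\bar f)$ by Lemma~\ref{lm:rule}. Define
\[
R(x)=\mu(x)\Big(\sum_ip_i(x)v_i-g^*(x)\Big)
\]
for light $x$, and $R(x)=0$ otherwise. Let $\Pi$ be Euclidean projection onto $\mathrm{conv}(\cF)$. Consider the map
\[
v_i\mapsto\frac{v_i+\E'[p_i(x)g^*(x)]}{1+\E'[p_i(x)]},\qquad \bar f\mapsto\Pi(\bar f+R).
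\]
It is continuous and sends the set to itself, so it has a fixed point by Brouwer's theorem.

At the fixed point, $\E'[p_i(x)(v_i-g^*(x))]=0$ for every $i$. Thus $\calib(p)=0$. The equation $\bar f=\Pi(\bar f+R)$ says that $\bar f$ maximizes $\sum_x\ip{R(x),f(x)}$ over $f\in\mathrm{conv}(\cF)$. Therefore
\begin{align*}
\acc(p)&=\E'\Big[\sum_ip_i(x)\ip{v_i-g^*(x),\bar f(x)}\Big]\\
&=\E'\Big[\sum_ip_i(x)\ip{v_i-g^*(x),\bar f(x)-r_i(v_i)}\Big]\le\delta .
\end{align*}
The second equality uses $\calib(p)=0$, and the inequality is the first item of Lemma~\ref{lm:rule}.
\end{proof}

\subsection{A Deterministic Circuit}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $V$, $\bar f$ and $p$ from Lemma~\ref{lm:fixed}, and let $\zeta=\gamma\delta^2/2$.

\emph{Sampling.} Draw $k$ independent members of $\cF$ from a distribution with mean $\bar f$, and let $\hat f$ be their average. For each $x$, the expected value of $\|\hat f(x)-\bar f(x)\|_\infty$ is at most $\sqrt{2\ln(2L)/k}$. With $k=\poly(L/\eps)$, we can thus fix $\hat f$ so that
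\[
\E'\|\hat f(x)-\bar f(x)\|_\infty\le\zeta/4 .
\]
Hardwire $V$ to $O(\log(L/\eps))$ bits, and compute a matrix $\hat A(x)$ that is entrywise within $\zeta/2$ of $A(V,\hat f(x))$. The entries of $A(V,u)$ are $2$-Lipschitz in $u$ with respect to $\ell_\infty$. So the largest entry of $|\hat A(x)-A(V,\bar f(x))|$ has $\E'$-average at most $\zeta$.

Let $\hat p(x)$ be the output of the circuit in Lemma~\ref{lm:rule} on input $\hat A(x)$. That lemma and the Cauchy--Schwarz inequality give $\E'\|\hat p(x)-p(x)\|_1\le3\delta$. Hence
\[
\acc(\hat p)\le7\delta,\qquad\calib(\hat p)\le6\delta .
\]

\emph{Hashing.} Let $t$ be the least even integer with $t\ge\log_2|\cF|+3$. For large $C$ we have
\[
\beta\le\frac{\delta^2}{4t}\qquad\text{and}\qquad\beta\le\frac{\delta^2}{32L|I|}.
\]
Choose a $t$-wise independent function $h:\zo^n\to\zo^b$. For light $x$, let $P(x)\in I$ be the sample from $\hat p(x)$ obtained by comparing $h(x)$ with the partial sums of $\hat p(x)$. We view $P$ as a rule made of point masses.

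For each $f\in\cF$, apply~\eqref{eq:twise} to the terms $\mu(x)\ip{v_{P(x)},f(x)}$, using $\sum_{x\text{ light}}\mu(x)^2\le\beta$. Their sum deviates from its mean by more than $\delta$ with probability at most $2^{1-t}$. By a union bound, $\acc(P)\le8\delta$ with probability at least $3/4$.

Next consider the $L|I|$ centered variables
\[
S_{i,y}=\E'\big[(\I[P(x)=i]-\hat p_i(x))(v_i-g^*(x))_y\big].
\]
By pairwise independence,
\[
\sum_{i,y}\E_hS_{i,y}^2\le\sum_{x\text{ light}}\mu(x)^2\sum_i\hat p_i(x)\|v_i-g^*(x)\|_2^2\le2\beta .
\]
Thus $\E_h\sum_{i,y}|S_{i,y}|\le\sqrt{2\beta L|I|}\le\delta/4$. By Markov's inequality, $\calib(P)\le7\delta$ with probability at least $3/4$. Fix an $h$ for which both bounds hold.

\emph{The partition.} Give each of the $B$ remaining inputs a piece of its own, so that $s_P=g^*$ on them. On the light inputs, the definition of $s_P$ gives
\[
\E'\|s_P(x)-v_{P(x)}\|_1=\calib(P).
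\]
Consequently, every $f\in\cF$ satisfies
\[
\ip{s_P-g^*,f}\le\acc(P)+\calib(P)\le15\delta\le\eps .
\]

\emph{Size.} Computing $\hat f$ and $h$ takes $T\cdot\poly(n,L,1/\eps,\log T)$ gates. Computing $\hat A$, $\hat p$ and the sample takes $|I|\cdot\poly(L,\log(1/\eps))\le N\cdot\polylog(1/\eps)$ gates. Recognizing and indexing the $B$ remaining inputs takes $O(B(n+\log N))$ gates.
\end{proof}

\section{A Pseudoentropy Characterization for All Entropy Notions}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Round each value of $s_P$ to a point of $\Delta_L$ within $\ell_1$ distance $\xi$, using $O(\log(L/\xi))$ bits per coordinate. Call the result $s$. It is computed by a table lookup on $P(x)$, and it lies in $\ind(g^*;T,2\eps)$.

The function $\nabla\varphi\circ s$ is constant on each piece. Therefore
\[
|\ip{g^*-s,\nabla\varphi\circ s}|=|\ip{s_P-s,\nabla\varphi\circ s}|\le\xi ,
\]
and~\eqref{eq:identity} gives the first claim.

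For the same reason, a second lookup table gives a distinguisher $f$ of size $T'$ that is within $\xi/2$ of $\nabla\varphi\circ s$ in every coordinate. For $s'\in\ind(g^*;T',\eps)$, convexity yields
\[
\H_\varphi(s')-\H_\varphi(s)\le\ip{s-s',\nabla\varphi\circ s}\le\xi+\ip{g^*-s',\nabla\varphi\circ s}\le2\xi+\ip{g^*-s',f}\le3\eps .\qedhere
\]
\end{proof}

\section{Lower Bound for a Single Entropy Notion}

\subsection{The Hard Instance}
\label{sec:instance}

Theorems~\ref{thm:lower} and~\ref{thm:mc} use the same instance at two different scales. The input names a point of a packing of the simplex, and $g^*$ moves that point slightly in a hidden direction.

Let $m$ be a sufficiently large power of two, and let $\lambda=1/(4m)$. We use the metric
\[
d(a,b)=\sum_y|a_y-b_y|^{1/4}
\]
on $\R^L$. The exponent $1/4$ is needed only in Section~\ref{sec:mc}.

\begin{lemma}
\label{lm:packing}
There is a set $\cZ\subseteq\{-m,\ldots,m\}^L$ of $M=\Omega(m)^{L-1}$ vectors, each with coordinate sum zero, such that $d(z,z')\ge64L$ for all distinct $z,z'\in\cZ$.
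\end{lemma}
\begin{proof}
At least $(m+1)^L/(Lm+1)\ge m^{L-1}/L$ vectors in $\{0,\ldots,m\}^L$ share the same coordinate sum. Subtract one of them from all of them.

The number of integer vectors $z$ with $d(z,0)<64L$ is at most
\[
e^{64L}\Big(\sum_{j\in\Z}e^{-|j|^{1/4}}\Big)^L=2^{O(L)}.
\]
A greedy choice therefore leaves at least $m^{L-1}2^{-O(L)}$ vectors. This is $\Omega(m)^{L-1}$ because $L\le2(L-1)$.
\end{proof}

The first $L\log_2(4m)$ bits of an input $x$ encode a vector $z(x)\in\{-2m,\ldots,2m-1\}^L$. Under $\mu$, this vector is uniform in $\cZ$, and the other bits are uniform and independent. In both applications $4m\le1/\eps$, so $\mu$ has min-entropy at least $n/2$.

Fix $\theta\in\{-1,0,1\}^L$ with coordinate sum zero and $\|\theta\|_1\ge L/2$. For $\eta\in\{\pm1\}^{\cZ}$, define
\[
g_z=\frac1L\Big(\one+\lambda z+\frac{\lambda\eta_z}2\theta\Big),\qquad g^*(x)=g_{z(x)} .
\]
Outside the support of $\mu$, the function $g^*$ is arbitrary. Each $g_z$ lies in $\Delta_L$ and satisfies $\|Lg_z-\one\|_\infty\le1/2$. The two possible values of $g_z$ are at $\ell_1$ distance at least $\lambda/2$. Since $\|z-z'\|_1\ge d(z,z')$ for integer vectors, we also have
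\begin{equation}
\label{eq:separated}
\|g_z-g_{z'}\|_1\ge63\lambda\quad\text{for }z\ne z'.
\end{equation}

For $v\in\Delta_L$, let $v^\wedge$ have coordinates $\min\{v_y,2/L\}$. Note that $\|v^\wedge-g_z\|_1\le\|v-g_z\|_1$. We say that $s$ \emph{locates} $g^*$ if
\[
\Pr_{x\sim\mu}\big[\|s(x)^\wedge-g^*(x)\|_1<\lambda/4\big]\ge3/4 .
\]

\begin{lemma}
\label{lm:locate}
For some $\eta$, every $s$ that locates $g^*$ takes $\Omega(1/\lambda)^{L-1}$ values and has size $\Omega(1/\lambda)^{L-1}/\log(1/\lambda)$.
\end{lemma}
\begin{proof}
Let the score of $s$ at $z\in\cZ$ be the probability above, conditioned on $z(x)=z$. No vector is at distance less than $\lambda/4$ from both possible values of $g_z$. So the score has mean at most $1/2$ over $\eta_z$. Lemma~\ref{lm:count} gives size $\Omega(M/\log M)$. Here $\log M=O(L\log m)$, and the factor $L\le2^{L-1}$ is absorbed into the base.

If $s$ locates $g^*$, at least $3M/4$ of its scores are positive. By~\eqref{eq:separated}, each value of $s$ contributes to at most one score. This proves the bound on the number of values.
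\end{proof}

From now on, $\eta$ is fixed as in Lemma~\ref{lm:locate}.

\subsection{The Entropy}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $m$ so that $51\sqrt\eps\le\lambda<102\sqrt\eps$. Let $f(x)=\lambda z(x)$, which only shifts the bits of $x$.

Define $\omega(t)=t^2/2$ for $t\le1$ and $\omega(t)=t-1/2$ for $t\ge1$. Let
\[
Q(v)=\frac1L\sum_y\omega(Lv_y-1).
\]
Then $Q$ is convex, and $\nabla Q(v)=Lv^\wedge-\one\in[-1,1]^L$. For $t_0\le1$, the Bregman divergence of $\omega$ between $t_0$ and $t$ equals $(t_0-\min\{t,1\})^2/2$. Hence
\begin{equation}
\label{eq:strong}
\D_Q(g_z\|v)=\frac L2\|g_z-v^\wedge\|_2^2\ge\frac12\|g_z-v^\wedge\|_1^2 .
\end{equation}

We now add a sharp corner at each $g_z$:
\[
\varphi_0(v)=\max_{z\in\cZ}\Big(Q(g_z)+\ip{\nabla Q(g_z),v-g_z}+3\lambda\|v-g_z\|_1\Big),\qquad\varphi=\frac{Q+\varphi_0}2 .
\]
For $\nabla\varphi_0$, take a subgradient of a maximizing term. Its entries have absolute value at most $1/2+3\lambda\le1$. So $\varphi$ is bounded, with $\nabla\varphi=(\nabla Q+\nabla\varphi_0)/2$.

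Evaluate the term indexed by $z'\ne z$ at $v=g_z$, and write $D=\|g_z-g_{z'}\|_1$. By~\eqref{eq:strong} and~\eqref{eq:separated}, its value is at most $Q(g_z)-D^2/2+3\lambda D\le Q(g_z)$. Thus $\varphi_0(g_z)=Q(g_z)$. Since $\|\nabla Q(g_z)-\lambda z\|_\infty\le\lambda/2$, it follows that
\begin{align*}
\varphi(v)-\varphi(g_z)&\ge\ip{\nabla Q(g_z),v-g_z}+\tfrac32\lambda\|v-g_z\|_1\\
&\ge\ip{\lambda z,v-g_z}+\lambda\|v-g_z\|_1 .
\end{align*}
Averaging over $x$, we find that every $s$ with $|\ip{s-g^*,f}|\le\eps$ satisfies
\[
\H_\varphi(s)-\H_\varphi(g^*)\le\eps-\lambda\,\E\|s(x)-g^*(x)\|_1 .
\]
This proves the first item.

If $s$ also satisfies~\eqref{eq:weak}, then $\E\|s(x)-g^*(x)\|_1\le2\eps/\lambda\le\lambda/16$. By Markov's inequality, $s$ locates $g^*$. Lemma~\ref{lm:locate} gives the third item.

Finally, suppose that $\D_\varphi(g^*\|g)\le10\eps$. Since $\D_\varphi\ge\D_Q/2$, inequality~\eqref{eq:strong} gives
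\[
\E\|g(x)^\wedge-g^*(x)\|_1^2\le40\eps\le\lambda^2/64 .
\]
By Markov's inequality, $g$ locates $g^*$. Lemma~\ref{lm:locate} gives the second item.
\end{proof}

\section{Lower Bound for Multicalibration}
\label{sec:mc}

The absolute values in~\eqref{eq:mc} prevent errors on different pieces from cancelling. We use random signs to show that each piece must then concentrate near one point of a much finer packing.

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Use the instance of Section~\ref{sec:instance} with $100\sqrt{3L}\,\eps\le\lambda<200\sqrt{3L}\,\eps$. Let $s$ satisfy~\eqref{eq:mc}. By Lemma~\ref{lm:locate}, it is enough to show that $s$ locates $g^*$. For a value $v$ of $s$, put $t(v)=(Lv-\one)/\lambda$, so that
\[
v-g_z=\frac\lambda L\big(t(v)-z-\eta_z\theta/2\big).
\]

\emph{Each piece concentrates on one point of $\cZ$.} Let $f(x)_y=\sigma(y,z(x)_y)$, where $\sigma$ is a $4$-wise independent sign function. Every such $f$ has size $\poly(n)$. For $j\in\Z$, define
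\begin{align*}
\pi_{v,y,j}&=\Pr[s(x)=v,\ z(x)_y=j],\\
a_{v,y,j}&=\E\big[(t(v)_y-j-\eta_{z(x)}\theta_y/2)\cdot\I[s(x)=v,\ z(x)_y=j]\big].
\end{align*}
The term of~\eqref{eq:mc} indexed by $v$ equals $\frac\lambda L|\sum_{y,j}\sigma(y,j)a_{v,y,j}|$. Average over $\sigma$ using~\eqref{eq:khintchine}, and apply the Cauchy--Schwarz inequality over $y$. This gives
\begin{equation}
\label{eq:asum}
\sum_{v,y}\Big(\sum_ja_{v,y,j}^2\Big)^{1/2}\le\frac{\sqrt{3L}\,\eps L}\lambda\le\frac L{100}.
\end{equation}

If $|t(v)_y-j|\ge1$, then $\pi_{v,y,j}|t(v)_y-j|\le2|a_{v,y,j}|$. The sum of $|t(v)_y-j|^{-3/2}$ over such $j$ is at most $2\sum_{k\ge1}k^{-3/2}<6$. Applying the Cauchy--Schwarz inequality to these $j$, and bounding the others trivially, we get
\[
\sum_j\pi_{v,y,j}|t(v)_y-j|^{1/4}\le\Pr[s(x)=v]+5\Big(\sum_ja_{v,y,j}^2\Big)^{1/2}.
\]
Sum over $v$ and $y$ and use~\eqref{eq:asum}. The result is
\[
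\E\,d\big(t(s(x)),z(x)\big)\le2L .
\]
By Lemma~\ref{lm:packing}, each $v$ has at most one $z_v\in\cZ$ with $d(t(v),z_v)<32L$. Call $x$ \emph{typical} if $z_{s(x)}$ exists and equals $z(x)$. By Markov's inequality, $x$ is typical with probability at least $15/16$.

\emph{Typical inputs are predicted accurately.} Now let $f(x)_y=\sigma(y,z(x))$, again with $4$-wise independent signs. The term of~\eqref{eq:mc} indexed by $v$ is
\[
\Big|\sum_{y,z}\sigma(y,z)\Pr[s(x)=v,\ z(x)=z]\,(v-g_z)_y\Big| .
\]
Apply~\eqref{eq:khintchine}, keep only the coefficients with $z=z_v$, and use $\|\cdot\|_1\le\sqrt L\|\cdot\|_2$. Summing over $v$ yields
\[
\E\big[\|s(x)-g^*(x)\|_1\cdot\I[x\text{ is typical}]\big]\le\sqrt{3L}\,\eps\le\lambda/100 .
\]
Therefore $\Pr[\|s(x)-g^*(x)\|_1\ge\lambda/4]\le1/16+1/25<1/4$, and $s$ locates $g^*$.
\end{proof}

\section{Lower Bound for Efficient Entropy Notions}

To prove Theorem~\ref{thm:efficient}, we construct $k=\Theta(\log L/\eps^2)$ entropies. Each one stores a random truth table, and a universal simulator must reproduce most of all $k$ tables.

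We first show that one distribution can carry $k$ bits, each with bias of order $\eps$. This is a known property of random $\pm1$ polytopes (see~\cite{GH02}), and we include a short proof.

\begin{lemma}
\label{lm:polytope}
Let $\eps$ be sufficiently small, $L\ge\eps^{-10}$ and $\sqrt L\le R\le L$. Put $\alpha=10\eps$. For some $k=\Theta(\log L/\eps^2)$, there are $\sigma^1,\ldots,\sigma^R\in\{\pm1\}^k$ whose convex hull contains $[-\alpha,\alpha]^k$.
\end{lemma}
\begin{proof}
Let $\ell=\lfloor1/(16\alpha^2)\rfloor$, $r=\lfloor\log_{11}\sqrt R\rfloor$ and $k=\ell r$. Fix $a\in\R^k$ with $\|a\|_1=1$, and split it into $r$ blocks of length $\ell$. The $\ell_2$ norms of the blocks sum to at least $1/\sqrt\ell\ge4\alpha$. Applying~\eqref{eq:pz} to each block, we see that a uniform $\sigma$ has $\ip{\sigma,a}\ge2\alpha$ with probability at least $11^{-r}\ge R^{-1/2}$.

Choose the $R$ vectors independently. They all fail for $a$ with probability at most $e^{-\sqrt R}$. The unit sphere of $\ell_1^k$ has an $\alpha$-net of size at most $(3/\alpha)^k$, and
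\[
k\ln(3/\alpha)=O(L^{1/5}\log^2L)<\sqrt R .
\]
So some choice succeeds on the whole net. For that choice, $\max_y\ip{\sigma^y,a}\ge\alpha\|a\|_1$ for every $a$. The lemma follows from the separating hyperplane theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Choose $n$ with $2^n/n=\Theta(T_\Phi)$ so that every function $\zo^n\to\{\pm1\}$ has size at most $T_\Phi/2$. Take the code of Section~\ref{sec:prelim}, whose length is $J=O(n)=O(L^{1/3})$. Let $R=\lfloor L/(2J)\rfloor\ge\sqrt L$, and apply Lemma~\ref{lm:polytope}.

\emph{The instance.} Identify the labels with triples $(j,b,y)\in[J]\times\{\pm1\}\times[R]$. Any leftover labels are treated as further copies of one triple. Define vectors $w_1,\ldots,w_k$ and $f(x)$ in $\{\pm1\}^L$ by
\[
(w_i)_{j,b,y}=\sigma^y_i,\qquad f(x)_{j,b,y}=b\cdot\mathsf{Enc}(x)_j .
\]
Let $\eta_1,\ldots,\eta_k:\zo^n\to\{\pm1\}$ be functions to be chosen later. Under $g^*(x)$, the index $j$ is uniform and $b=\mathsf{Enc}(x)_j$. The index $y$ is independent of $j$, and its distribution satisfies $\E[\sigma^y_i]=\alpha\eta_i(x)$ for all $i$. Lemma~\ref{lm:polytope} provides such a distribution. Thus
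\[
\ip{g^*(x),f(x)}=1,\qquad\ip{g^*(x),w_i}=\alpha\eta_i(x).
\]

\emph{The entropies.} Put $u_j(v)=J\sum_{b,y}b\,v_{j,b,y}$ and $W(v)=\frac1J\sum_j\max\{1,|u_j(v)|\}$. Then
\begin{equation}
\label{eq:decode}
W(v)-\ip{v,f(x)}=\frac1J\sum_j\big(\max\{1,|u_j(v)|\}-\mathsf{Enc}(x)_j\,u_j(v)\big).
\end{equation}
Each summand is nonnegative. It is at least $1$ when $\mathrm{sign}(u_j(v))\ne\mathsf{Enc}(x)_j$, where we set $\mathrm{sign}(0)=1$.

Let $\kappa=2\alpha/\rho\le1$, and define the convex functions
\begin{align*}
\psi_i(v)&=\kappa(W(v)-\rho)+|\ip{v,w_i}|+\alpha,\\
\psi_{i,x}(v)&=\kappa\ip{v,f(x)}+|\ip{v,w_i}-\alpha\eta_i(x)|,\\
\varphi_i(v)&=\tfrac12\max\Big\{\psi_i(v),\ \max_{x\in\zo^n}\psi_{i,x}(v)\Big\}.
\end{align*}
Let $\Phi=\{\varphi_1,\ldots,\varphi_k\}$. The subgradient of $\varphi_i$ given by a maximizing term has entries of absolute value at most $(\kappa+1)/2\le1$.

Suppose that $\psi_{i,x}(v)>\psi_i(v)$. By the triangle inequality, $W(v)-\ip{v,f(x)}<\rho$. By~\eqref{eq:decode}, the string $(\mathrm{sign}(u_j(v)))_j$ then decodes to $x$. So a maximizing term can be found by decoding once, evaluating $\eta_i$ once, and comparing two numbers. (We may take $\rho$ to be a power of two, and round $\eps$ up to one, so that this arithmetic is exact.) The cost is $T_\Phi/2+\poly(L)\le T_\Phi$, which proves the first item.

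\emph{The simulator must store the tables.} At $v=g^*(x)$ we have $W(v)=1$ and $\psi_i(v)=\psi_{i,x}(v)=\kappa$. The signs decode to $x$, so no other term is larger. Hence $\H_{\varphi_i}(g^*)=-\kappa/2$.

Let $s$ be as in the second item, and take $c\le\rho/100$. By~\eqref{eq:weak}, we have $\E[\psi_{i,x}(s(x))]\le\kappa+2\eps$. Since $\ip{s,f}\ge1-c$, it follows that
\[
\E\big|\ip{s(x),w_i}-\alpha\eta_i(x)\big|\le\kappa c+2\eps\le\alpha/4 .
\]
By Markov's inequality, $\mathrm{sign}\ip{s(x),w_i}=\eta_i(x)$ for at least $3/4$ of the pairs $(i,x)$.

The vectors $w_i$ do not depend on $\eta$. We can therefore apply Lemma~\ref{lm:count} with $M=k2^n$, where the scores are the indicators of agreement. Since $\log k=O(n)$, for some $\eta$ every such $s$ has size
\[
\Omega(k2^n/n)=\Omega(T_\Phi\log L/\eps^2).\qedhere
\]
\end{proof}

In the same range of parameters, this instance also shows that the size bound $O(T\log L/\eps^2)$ of the Enhanced Regularity Lemma~\cite[Theorem 2.10]{HV25} is optimal. Let $\tilde v$ be $v$ truncated to $L$ bits per coordinate. The formulas above define $\varphi_i$ on all of $\R^L$, and
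\[
\varphi_i(v)-\varphi_i(g)\le\ip{v-g,\nabla\varphi_i(\tilde v)}+2\|v-\tilde v\|_1 .
\]
So any simulator that fools the distinguishers $\tau(x,v)=\pm f(x)$ and $\tau(x,v)=\nabla\varphi_i(\tilde v)$ with error $\eps/2$ meets the conditions in the second item of Theorem~\ref{thm:efficient}.

\begin{thebibliography}{GHKRW23}
\small

\bibitem[BHKT24]{BHKT24} G. Blanc, A. Hayderi, C. Koch, and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. In \emph{FOCS}, 2024.

\bibitem[CCL18]{CCL18} Y.-H. Chen, K.-M. Chung, and J.-J. Liao. On the complexity of simulating auxiliary input. In \emph{EUROCRYPT}, 2018.

\bibitem[CDV24]{CDV24} S. Casacuberta, C. Dwork, and S. Vadhan. Complexity-theoretic implications of multicalibration. In \emph{STOC}, 2024.

\bibitem[Dud74]{Dud74} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

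\bibitem[FH21]{FH21} D. Foster and S. Hart. Forecast hedging and calibration. \emph{J. Political Economy}, 129, 2021.

\bibitem[GH02]{GH02} A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. \emph{Discrete Comput. Geom.}, 28, 2002.

\bibitem[GHKRW23]{GHKRW23} P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem[GLS88]{GLS88} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[HKRR18]{HKRR18} \'U. H\'ebert-Johnson, M. P. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[HTY26]{HTY26} L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

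\bibitem[HV25]{HV25} L. Hu and S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972, 2025.

\bibitem[JP14]{JP14} D. Jetchev and K. Pietrzak. How to fake auxiliary input. In \emph{TCC}, 2014.

\bibitem[LNR26]{LNR26} J. Lu, G. Noarov, and A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.

\bibitem[Lup58]{Lup58} O. B. Lupanov. A method of circuit synthesis. \emph{Izv. VUZ Radiofizika}, 1, 1958.

\bibitem[Min62]{Min62} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.

\bibitem[ROK26]{ROK26} J. Rivkin, P. Okoroafor, and M. P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

\bibitem[Spi96]{Spi96} D. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.

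\bibitem[TTV09]{TTV09} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem[VZ12]{VZ12} S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In \emph{STOC}, 2012.

\bibitem[Zhe14]{Zhe14} J. Zheng. \emph{A Uniform Min-Max Theorem and Characterizations of Computational Randomness}. PhD thesis, Harvard University, 2014.

\end{thebibliography}

\end{document}
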